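\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\HASH}{\mathrm{HASH}}
\newcommand{\FW}{\mathcal F_{\mathrm{edge}}^{W}}
\newcommand{\Fone}{\mathcal F_{\mathrm{edge}}^{1}}
\newcommand{\Fsig}{\mathcal F_{\mathrm{edge}}^{W,\sigma}}

\title{Color, Pool, and Look Up: A Short Proof of the Graph Neural Network Representation Theorem for Mixed Bundle Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixed bundle pricing, a seller prices every subset of its products and customers choose among them. \citet{ding2025} prune this exponentially large problem with a graph neural network (GNN) and support the method with a representation theorem. On any finite set of solvable unfoldable instances, an edge-output GNN can approximate the canonical optimal product assignment to any accuracy and recover it by thresholding. Their proof uses twelve lemmas, a separation theorem, and an equivariant Stone--Weierstrass theorem. We prove the same statement, under the same hypotheses, in about a page and without approximation theory. The color of an edge, together with the set of all edge colors, identifies the instance and the edge up to relabeling, so the readout can be a lookup table. The argument fits every equivariant target exactly and needs only sum pooling. We also give a brief proof of the separation theorem, which our main argument does not use.
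\end{abstract}

\section{Introduction}

Retailers and subscription services often sell products both separately and in discounted bundles. With $n$ products there are $2^n$ bundles to price, and the exact model of \citet{hanson1990} soon becomes too large to solve. \citet{ding2025} therefore train a GNN to predict which products each customer segment buys, and solve the model only over the bundles that the predictions suggest.

Their main theoretical result says that an edge-output GNN can express this prediction target. To prove it, they show that the networks form an algebra, characterize which instances and which output coordinates the algebra separates, and apply a generalized Stone--Weierstrass theorem. The statement, however, concerns only finitely many instances. This suggests two questions:
\begin{enumerate}
\item[(1)] \textit{\textbf{Construction:} Can the required network be written down directly?}
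\item[(2)] \textit{\textbf{Readout:} How much global information does its last layer need?}
\end{enumerate}

For the first question, we let a single network run the Weisfeiler--Lehman (WL) color refinement on the whole dataset. On an unfoldable instance, the colors eventually give every node its own name. Each edge color then records the names and features of two nodes and the utility between them. The set of edge colors is thus a complete description of the instance, and the desired output can be stored in a table.

For the second question, the sum of the edge embeddings is enough, since it displays that set when colors are coded by unit vectors. If all utilities are positive, pooling can be dropped and a linear edge head suffices.

Our main contribution is the resulting proof of the representation theorem (Theorem~\ref{thm:rep}). It consists of a lemma checking that the target is well defined and equivariant, and a four-step construction (Proposition~\ref{prop:fit}). It needs no algebra of networks, separation theorem, closure of the dataset under relabeling, or group averaging. The only outside fact used is that a feasible bounded linear program attains its optimum. The short proof of the separation theorem and the extension to linear heads are independent additions.

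\section{Literature Review}

Three lines of work bear on this paper: bundle pricing, GNN representations of optimization problems, and direct constructions of GNNs.

\textbf{Bundle pricing.} The formulation we use is due to \citet{hanson1990}. The segment-product graph, the network class, the edge-colored refinement, the canonical target, and Theorems~\ref{thm:sep} and~\ref{thm:rep} are due to \citet{ding2025}. Theirs is the only earlier proof of Theorem~\ref{thm:rep} that we know. Our Lemma~\ref{lem:target} condenses their verification of the same facts.

\textbf{GNN representations of optimization problems.} \citet{chen2023lp,chen2023milp} prove representation theorems for linear and mixed-integer programs with sum-pooled readouts. The latter paper introduces unfoldability and the sorting of nodes to select a canonical solution. This line of work rests on equivariant Stone--Weierstrass theorems, developed for GNNs by \citet{keriven2019} and \citet{azizian2021}. Those theorems handle arbitrary compact domains, a generality that a finite dataset does not require.

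\textbf{Direct constructions of GNNs.} The ideas we combine are known. That a GNN can simulate the refinement of \citet{wl1968} is due to \citet{xu2019} and \citet{morris2019}. Simulation by interpolating on finitely many inputs also appears in \citet{chen2023lp} and \citet{ding2025}. Labeling a graph canonically by distinct vertex colors is classical \citep{babai1980}. \citet{chen2019} pass from isomorphism testing to universality on finite spaces, and \citet{morris2023} fit graph-level labels by simulating WL on a whole finite family and then choosing a readout. \citet{soeteman2026} apply color refinement to GNNs with node identifiers, and \citet{pellizzoni2026} realize equivariant scoring rules on finitely many WL types.

The closest argument is that of \citet{fereydounian2022}. They build a node signature that determines the graph up to relabeling, and factor any equivariant target through it. Their node features are distinct from the outset, and their messages may depend arbitrarily on edge weights. Here, nodes become distinct only through refinement, and messages are multiplied by utilities that may vanish. We follow their factorization idea, with a simpler signature made of an edge embedding and one pooled sum. Our proofs invoke none of these results.

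\section{Problem Definition}

There are $m$ customer segments and $n$ products, and $[n]=\{1,\dots,n\}$. Segment $k$ has weight $\alpha_k$, serving cost $c_k^s$, and utility $u_{kj}$ for product $j$, whose unit cost is $c_j^u$. An increasing concave function $f$ with $f(0)=0$ is fixed for all instances. A bundle $B\subseteq[n]$ is worth $R_{kB}=f(\sum_{j\in B}u_{kj})$ to segment $k$. It costs $c_{kB}=c_k^s+\sum_{j\in B}c_j^u$ to supply if $B\ne\emptyset$, and $c_{k\emptyset}=0$. Put $R_{\max}=\max_{k,B}R_{kB}$.

\subsection{Mixed Bundling Formulation}

The variables are choices $\theta_{kB}\in\{0,1\}$, prices $p_B\ge0$, payments $P_{kB}$, surpluses $s_k\ge0$, and profits $Z_{kB}$. With constraints imposed for all segments $k,k'$ and all bundles $B$, the problem is
\begin{equation}\label{eq:milp}
\begin{aligned}
\max\quad&\textstyle\sum_{k,B}\alpha_kZ_{kB}\\
\text{s.t.}\quad
&\textstyle\sum_B\theta_{kB}=1,\qquad Z_{kB}=P_{kB}-c_{kB}\theta_{kB},\qquad 0\le P_{kB}\le R_{kB}\theta_{kB},\\
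&p_B-R_{\max}(1-\theta_{kB})\le P_{kB}\le p_B,\qquad s_k\ge R_{kB}-p_B,\\
&\textstyle s_k=\sum_B(R_{kB}\theta_{kB}-P_{kB}),\qquad s_k\ge\sum_B(R_{kB}\theta_{k'B}-P_{k'B}),\\
&\textstyle p_B\le\sum_{B'\in\mathfrak C}p_{B'}\quad\text{for every family $\mathfrak C$ of bundles covering $B$}.
\end{aligned}
\end{equation}
An instance is \emph{solvable} if \eqref{eq:milp} is feasible. The \emph{product assignment} of a solution is the binary $m\times n$ matrix $Q$ with $Q_{kj}=\sum_{B\ni j}\theta_{kB}$.

\subsection{Graph Representation}

Segments and products are the nodes of a complete bipartite graph. Its edges are the pairs $a=(k,j)\in[m]\times[n]$. An instance $X$ is the array of node features
\[
y_k^S=(0,0,\alpha_k,c_k^s),\qquad y_j^P=\Bigl(c_j^u,\tfrac1m\textstyle\sum_ku_{kj},0,0\Bigr)
\]
and edge features $u_{kj}$. (\citet{ding2025} also list the underlying graph as an input. No map below reads it, so we omit it.)

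A \emph{relabeling} is a pair of permutations $g=(\pi_S,\pi_P)\in S_m\times S_n$. It sends the edge $a=(k,j)$ to $ga=(\pi_S(k),\pi_P(j))$. For any array $A$ indexed by nodes or edges, $g\star A$ is the array with each entry moved to its relabeled position. In particular, $(g\star Q)_{ga}=Q_a$. A map $\Psi$ from a set $D$ of instances to $\R^{m\times n}$ is \emph{equivariant} if
\[
\Psi(g\star X)=g\star\Psi(X)\qquad\text{whenever both $X$ and $g\star X$ lie in $D$.}
\]

\section{Theoretical Foundation}

We work with the network class of \citet{ding2025}. A network has some finite depth $\omega$, and its learnable maps are arbitrary continuous maps between Euclidean spaces. It starts from
\[
v_k^{S,0}=\iota_S(y_k^S),\qquad v_j^{P,0}=\iota_P(y_j^P),\qquad e_{kj}^0=\iota_E(y_j^P,y_k^S,u_{kj}),
\]
and for $\ell=1,\dots,\omega$ computes
\begin{equation}\label{eq:gnn}
\begin{aligned}
v_k^{S,\ell}&=\Gamma_S^\ell\Bigl(v_k^{S,\ell-1},\ \textstyle\sum_ju_{kj}\,\phi_P^\ell(v_j^{P,\ell-1})\Bigr),\\
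v_j^{P,\ell}&=\Gamma_P^\ell\Bigl(v_j^{P,\ell-1},\ \textstyle\sum_ku_{kj}\,\phi_S^\ell(v_k^{S,\ell-1})\Bigr),\\
e_{kj}^\ell&=\Gamma_E^\ell\bigl(v_j^{P,\ell},\,v_k^{S,\ell},\,e_{kj}^{\ell-1}\bigr).
\end{aligned}
\end{equation}
Write $e_a=e_a^\omega$, and let $\mathcal U$ be the array of all final node and edge embeddings. The class $\FW$ consists of the matrix-valued maps $F(X)_a=R_E(e_a,\mathcal U)$, and $\Fone$ consists of the scalar maps $F_1(X)=R_1(\mathcal U)$. Both readouts are continuous and unchanged when $\mathcal U$ is replaced by $g\star\mathcal U$. Applying $\sigma(t)=1/(1+\exp(-t))$ to every entry of a map in $\FW$ gives the class $\Fsig$.

\subsection{Segment-Product WL Refinement and Unfoldability}

The refinement starts from the colors
\[
C_k^{0,S}=\HASH_{0,S}(y_k^S),\qquad C_j^{0,P}=\HASH_{0,P}(y_j^P),\qquad
C_{kj}^{0,E}=\HASH_{0,E}(C_k^{0,S},C_j^{0,P},u_{kj}),
\]
and in round $\ell\ge1$ computes
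\begin{equation}\label{eq:wl}
\begin{aligned}
C_k^{\ell,S}&=\HASH_{\ell,S}\Bigl(C_k^{\ell-1,S},\ \textstyle\sum_ju_{kj}\,\HASH'_{\ell,P}(C_j^{\ell-1,P})\Bigr),\\
C_j^{\ell,P}&=\HASH_{\ell,P}\Bigl(C_j^{\ell-1,P},\ \textstyle\sum_ku_{kj}\,\HASH'_{\ell,S}(C_k^{\ell-1,S})\Bigr),\\
C_{kj}^{\ell,E}&=\HASH_{\ell,E}\bigl(C_{kj}^{\ell-1,E},\,C_k^{\ell,S},\,C_j^{\ell,P}\bigr).
\end{aligned}
\end{equation}

\begin{assumption}[Hash maps]\label{ass:hash}
The hash maps are injective and common to all instances. Each map $\HASH'$ sends distinct colors to linearly independent vectors.
\end{assumption}

The maps in \eqref{eq:gnn} and \eqref{eq:wl} are shared across nodes and edges, and the sums do not depend on their order. By induction on $\ell$, relabeling an instance therefore relabels its embeddings and colors in the same way. In particular, maps in $\FW$ are equivariant and maps in $\Fone$ are invariant.

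\begin{definition}[Unfoldability and WL equivalence]
An instance is \emph{unfoldable} if any two segments, and any two products, receive different colors in some round. We write $X\sim Y$ if, for each round $\ell\ge0$, some relabeling carries the round-$\ell$ node and edge colors of $X$ to those of $Y$.
\end{definition}

\subsection{Representation Result}

Problem \eqref{eq:milp} may have several optimal product assignments, so a tie-breaking rule is needed. Fix a rule that sorts the segments and the products of an unfoldable instance by comparing their WL data. \citet{ding2025} use lexicographic comparisons. Because WL data move with the nodes, the sorted lists for $g\star X$ are the images under $g$ of those for $X$. We use no other property of the rule.

\begin{definition}[Canonical assignment]
Let $X$ be solvable and unfoldable. Read each optimal product assignment as a binary word, row by row, with rows and columns in sorted order. Then $\Phi_Q(X)$ is the assignment whose word is lexicographically smallest.
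\end{definition}

The next two statements are Theorems 1 and 2 of \citet{ding2025}. The second is their main result. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Separation]\label{thm:sep}
For instances $X$ and $Y$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $X\sim Y$;
\item[(ii)] $F_1(X)=F_1(Y)$ for every $F_1\in\Fone$;
\item[(iii)] for each $F\in\FW$ there is a relabeling $g$ with $F(Y)=g\star F(X)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Representation]\label{thm:rep}
Let $D$ be a finite set of solvable unfoldable instances with $m$ segments and $n$ products, and let $0<\varepsilon<1/2$. There is $F^\sigma\in\Fsig$ such that, for all $X\in D$, $k\in[m]$, and $j\in[n]$,
\[
\bigl|F^\sigma(X)_{kj}-\Phi_Q(X)_{kj}\bigr|<\varepsilon
\qquad\text{and}\qquad
\mathbf 1\{F^\sigma(X)_{kj}>1/2\}=\Phi_Q(X)_{kj}.
\]
\end{theorem}

We deduce Theorem~\ref{thm:rep} from a stronger statement that does not involve pricing.

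\begin{proposition}[Exact fitting]\label{prop:fit}
Let $D$ be a finite set of unfoldable instances, and let $\Psi:D\to\R^{m\times n}$ be equivariant. Then some $F\in\FW$ equals $\Psi$ on $D$. Its readout can be taken of the form $F(X)_a=\rho\bigl(e_a,\sum_be_b\bigr)$.
\end{proposition}

Since every network is equivariant, Proposition~\ref{prop:fit} describes exactly which targets can be fitted on $D$.

\section{Extension: Linear Edge Heads under Positive Utilities}

The network that \citet{ding2025} implement ends with a linear function of each edge embedding and has no global pooling. For positive utilities, such a head also suffices in the class $\FW$. The proof adapts the two-round construction of \citet{fereydounian2022} to the weighted sums in \eqref{eq:wl}.

\begin{proposition}[Linear head]\label{prop:linear}
In Proposition~\ref{prop:fit}, suppose that all utilities in all instances of $D$ are positive. Then $F$ can be chosen with depth $m+n$ and with $F(X)_a=\langle w,e_a\rangle$ for a fixed vector $w$.
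\end{proposition}

Some condition on zero utilities is needed for general targets. If a segment has zero utility for every product, its serving cost never reaches the edges of other segments, although $\Psi$ may depend on it there.

\section{Conclusion}

On finitely many unfoldable instances, one network can name every node, one sum can then record the whole instance, and a table can supply the answer. This proves the representation theorem of \citet{ding2025} at full strength. The proof also shows what the theorem measures: the ability to memorize equivariant labels, of which optimal bundle assignments are one example. Like the original theorem, our results concern the class \eqref{eq:gnn} with unrestricted width. They do not address training, unseen instances, or the softmax aggregation used in the implementation.

\appendix
\section{Supplementary Proofs}\label{app:proofs}

Sections~\ref{app:target} and~\ref{app:main} contain the entire proof of Theorem~\ref{thm:rep}.

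\subsection{The Optimal Assignment Mapping}\label{app:target}

\begin{lemma}\label{lem:target}
On solvable unfoldable instances, $\Phi_Q$ is well defined and equivariant.
\end{lemma}

\begin{proof}
There are finitely many choices of $\theta$. For each, \eqref{eq:milp} is a linear program whose objective is bounded, because $0\le P_{kB}\le R_{kB}\theta_{kB}$. A solvable instance therefore has an optimal solution, and its finitely many optimal assignments have a smallest word.

Let $g=(\pi_S,\pi_P)$. Renaming each segment $k$ as $\pi_S(k)$ and each bundle $B$ as $\pi_P(B)$ turns problem \eqref{eq:milp} for $X$ into problem \eqref{eq:milp} for $g\star X$. Hence $Q$ is optimal for $X$ if and only if $g\star Q$ is optimal for $g\star X$. The sorted lists are also moved by $g$, so $Q$ and $g\star Q$ are read as the same word. Thus $\Phi_Q(g\star X)=g\star\Phi_Q(X)$.
\end{proof}

\subsection{Exact Fitting and Representation}\label{app:main}

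Any map $\psi$ from a finite set $A\subset\R^p$ to $\R^q$ has a continuous extension to $\R^p$, for example
\begin{equation}\label{eq:extend}
x\longmapsto\sum_{s\in A}\psi(s)\prod_{t\in A\setminus\{s\}}\frac{\|x-t\|^2}{\|s-t\|^2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
\emph{Step 1: Choose the depth.}
The hash maps are injective, so each color determines its predecessor, and nodes once separated stay separated. Since $D$ is finite and its instances are unfoldable, there is a round $\omega\ge1$ in which every $X\in D$ has $m$ distinct segment colors and $n$ distinct product colors.

\smallskip
\emph{Step 2: Run the refinement as a network.}
Only finitely many colors occur on $D$ in rounds $0,\dots,\omega$. Rename them as distinct standard unit vectors of one Euclidean space. The values of each $\HASH'$ that occur span a finite-dimensional space, which we also identify with a Euclidean space. Each hash map is now evaluated only on a finite subset of a Euclidean space, so \eqref{eq:extend} extends it continuously.

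Use these extensions as the corresponding maps in \eqref{eq:gnn}, reordering the arguments for $\Gamma_E^\ell$. Initialize with $\iota_S=\HASH_{0,S}$, $\iota_P=\HASH_{0,P}$, and $\iota_E(y^P,y^S,u)=\HASH_{0,E}(\iota_S(y^S),\iota_P(y^P),u)$. On $D$, the recursion \eqref{eq:gnn} is then the recursion \eqref{eq:wl}. Thus $e_a(X)$ is the unit vector of the final color of $a$, and the support of
\[
h(X)=\sum_ae_a(X)
\]
is the set of final edge colors of $X$.

\smallskip
\emph{Step 3: Identify the instance and the edge.}
We claim that, for $X,Y\in D$ and edges $a,b$,
\begin{equation}\label{eq:key}
h(X)=h(Y)\ \text{ and }\ e_a(X)=e_b(Y)\qquad\Longrightarrow\qquad\Psi(X)_a=\Psi(Y)_b.
\end{equation}
By injectivity, the final color of an edge $(k,j)$ determines the final colors of its endpoints. Unwound to round $0$, it also determines the features $(y_k^S,y_j^P,u_{kj})$.

If $h(X)=h(Y)$, the two instances have the same edge colors, hence the same segment colors and the same product colors. By Step~1, there is a unique relabeling $g$ sending each node of $X$ to the node of $Y$ on the same side with the same color. The color of any edge $a'$ of $X$ occurs in $Y$. It can occur only at $ga'$, because the endpoint colors must match. So $b=ga$, and every edge $a'$ of $X$ has the same three features as the edge $ga'$ of $Y$. The latter says that $Y=g\star X$. Equivariance now gives $\Psi(Y)_b=\Psi(g\star X)_{ga}=\Psi(X)_a$.

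\smallskip
\emph{Step 4: Look up the answer.}
By \eqref{eq:key}, the rule $\rho(e_a(X),h(X))=\Psi(X)_a$, for $X\in D$ and all edges $a$, defines a function on a finite set. Extend it by \eqref{eq:extend}. The readout $R_E(e,\mathcal U)=\rho(e,\sum_be_b)$ is continuous and invariant under relabeling $\mathcal U$. The resulting $F\in\FW$ equals $\Psi$ on $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
By Lemma~\ref{lem:target}, the target $\Psi(X)_a=(2\Phi_Q(X)_a-1)\log(1/\varepsilon)$ is equivariant. Take $F$ from Proposition~\ref{prop:fit} and put $F^\sigma=\sigma\circ F$. On $D$, its entries equal $1/(1+\varepsilon)$ where $\Phi_Q$ is $1$, and $\varepsilon/(1+\varepsilon)$ where $\Phi_Q$ is $0$. Every error is $\varepsilon/(1+\varepsilon)<\varepsilon<1/2$, which proves both assertions.
\end{proof}

\subsection{Separation}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $Y$ is a relabeling of $X$, then (i)--(iii) hold, since colors and embeddings move with the labels. We show that each condition forces $Y$ to be a relabeling of $X$.

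Under (i), a relabeling matches the colors of round $0$, and these determine all features.

Under (ii), take the one-layer network whose initial embeddings are $y_k^S$, $y_j^P$, and $u_{kj}$, and whose updates return the previous embeddings. Then $\mathcal U$ is the input itself. The readout $R_1(\mathcal U)=\min_g\|\mathcal U-g\star X\|$ is continuous and invariant, and it vanishes exactly on the relabelings of $X$. It vanishes at $X$, so by (ii) it vanishes at $Y$.

Finally, (iii) implies (ii). Given $F_1\in\Fone$ with readout $R_1$, apply (iii) to the same network with readout $R_E(e,\mathcal U)=R_1(\mathcal U)$. Its outputs are matrices with all entries equal to the value of $F_1$, and relabeling does not change such matrices.
\end{proof}

\subsection{Linear Edge Heads}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Partition the nodes of an instance by side and color. By Assumption~\ref{ass:hash}, two nodes in one class stay together in the next round exactly when they have the same total utility toward every class on the other side. So once a round splits no class, no later round does. An unfoldable instance starts with at least two classes and ends with $m+n$. All its classes are therefore singletons from round $T=m+n-2$ on.

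In rounds $T+1$ and $T+2$, each weighted sum in \eqref{eq:wl} thus combines linearly independent vectors with nonzero coefficients. Consequently:
\begin{enumerate}
\item[(a)] $C_k^{T+1,S}$ determines the set $\{(C_j^{T,P},u_{kj}):j\in[n]\}$;
\item[(b)] $C_j^{T+2,P}$ determines the set $\{C_k^{T+1,S}:k\in[m]\}$.
\end{enumerate}

Suppose that $C_a^{T+2,E}(X)=C_b^{T+2,E}(Y)$ with $X,Y\in D$. Apply (b) to the product endpoints of $a$ and $b$. It shows that $X$ and $Y$ have the same segment colors in round $T+1$, matched by a unique permutation $\pi_S$. By (a), they have the same product colors in round $T$, matched by a unique $\pi_P$, and $u_{kj}(X)=u_{\pi_S(k)\pi_P(j)}(Y)$ for all $k$ and $j$. Node colors determine node features, so $Y=g\star X$ for $g=(\pi_S,\pi_P)$. The endpoints of $a$ and $b$ have matching colors in all rounds up to $T+2$, so $b=ga$. Hence $\Psi(X)_a=\Psi(Y)_b$.

Thus $\Psi(X)_a$ depends only on the color of $a$ in round $T+2=m+n$. Build the network of Step~2 with this depth. Let the coordinate of $w$ at each final edge color be the corresponding value of $\Psi$, and set all other coordinates to zero. Then $\langle w,e_a(X)\rangle=\Psi(X)_a$ on $D$.
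\end{proof}

\end{document}
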